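\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\def\deq{\triangleq}

\title{Bayes-Optimal Learning Is PSPACE-Hard,\\ Even for Bandits with Independent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian online learning for dynamic inference is solved in principle by dynamic programming over beliefs. The cost of this solution is usually attributed to large beliefs, correlated unknowns, or complicated dynamics. We show that it persists without any of these, in the classical finite-horizon bandit with independent arms. Computing the optimal loss is PSPACE-complete for Bernoulli arms whose priors have eleven atoms. For conjugate Dirichlet priors on fourteen outcomes, it is PSPACE-hard even to inverse-polynomial accuracy. Finally, for every $\gamma>0$, it is PSPACE-hard to come within $n^{1/2-\gamma}$ of the optimal loss over $n$ rounds with at most $n^\gamma$ independent arms. The exponent $1/2$ is sharp, since it is attained by algorithms that ignore the prior. Under standard complexity assumptions, the Gittins index theorem therefore has no efficient finite-horizon counterpart, and optimal strategies cannot even be stored in circuits of polynomial size.
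\end{abstract}

\section{Introduction}

\subsection{Bayes-optimal online learning}
In dynamic inference \cite{Xu}, each estimate influences the observation on which the next estimate is based. Xu and Guan \cite{XG} study learning in this setting, when the law of the quantity of interest depends on a random parameter. Their optimal online rule adds the posterior to the state and applies dynamic programming. They note that the rule can be expensive when the posterior has no compact representation, and they propose it as a starting point for efficient approximations. The same program underlies dual control \cite{Feldbaum} and Bayesian reinforcement learning \cite{Duff}. It raises a basic question: when is Bayes-optimal learning computationally feasible?

The natural test case is the \emph{bandit with independent arms}. The learner can reach any arm at any time, an observation of one arm says nothing about the others, and the posterior is described by a few counts per arm. With an infinite horizon and geometric discounting, the Gittins index theorem \cite{Gittins} reduces the problem to a separate calculation for each arm. The finite-horizon problem goes back at least to Bradt, Johnson and Karlin \cite{BJK}, and its dynamic program is exponential in the number of arms. It is widely regarded as intractable, but to our knowledge it had not been shown to be even NP-hard.

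\subsection{The cost of Bayes optimality}
We determine the complexity of this problem. Throughout, the horizon $n$ is written in unary, every pull takes one round, and losses lie in $[0,1]$.
\begin{itemize}[leftmargin=*]
\item \emph{Bernoulli arms.} The exact problem is PSPACE-complete, even when all priors are supported on one set of eleven points (Theorem~\ref{th:bern}).
\item \emph{Conjugate priors.} For Dirichlet priors on fourteen outcomes, with polynomially bounded integer parameters, approximation to inverse-polynomial accuracy is PSPACE-hard (Theorem~\ref{th:dir}).
\item \emph{A sharp exponent.} With at most $n^\gamma$ arms, approximation to within $n^{1/2-\gamma}$ is PSPACE-hard (Theorem~\ref{th:sqrt}). An algorithm that ignores the prior comes within $O(n^{(1+\gamma)/2})$.
\end{itemize}
Each result also applies to acting, and not only to computing the optimal loss (Corollary~\ref{cor:act}). Each carries over to online learning for dynamic inference with a known, deterministic observation-transition model.

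The reductions use arms that are almost identical. It is then easy to decide how long to stay with an arm. What remains is to decide which untried arm to spend now and which to save. The benefit of trying an arm depends on the time that is left, and we show that a prior with a constant number of parameters can make this dependence approximate any polynomial of degree nine that vanishes at zero, up to a common scale and offset. This is enough to encode a game against nature. Geometric discounting removes exactly this dependence on time.

Our results do not cover Bernoulli arms with Beta priors, and they do not rule out approximation to a fixed relative accuracy.

\subsection{Relation to existing works}
PSPACE-hardness is known for partially observed Markov decision processes \cite{PT87}, for Markov decision processes with a hidden model \cite{Chades}, and for restless bandits \cite{PT99}. These models have a hidden variable shared by all actions, or arms that move when they are not pulled. Neither is present here. Liu \cite{Liu} shows that a single Bayesian decision can be hard because the signal is hard to interpret. In our instances every posterior prediction takes polynomial time.

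For independent unknowns, hardness is known for budgeted model selection with unequal costs \cite{MLG}, for variants of stochastic knapsack \cite{DGV}, and for Pandora's box with nonobligatory inspection \cite{FLL}. These problems have different objectives and item-specific costs or sizes. For the finite-horizon bandit itself, the index theorem is known to fail \cite{BF}, which does not exclude other efficient algorithms. Constant-factor approximations of the optimal reward are given in \cite{GM,Ma}.

The work closest to our proof is that of Papadimitriou, Pollner, Saberi and Wajc \cite{PPSW} on the PSPACE-hardness of online stochastic matching. From them we take the idea of encoding stochastic satisfiability \cite{Pap,CFLS} by using up literals and then issuing rare requests for clauses. We need a version with a single arrival rate and gains that are low-degree polynomials in time. That version, and its realization by Bayesian arms, are the new parts. The rule of staying after a success and switching after a failure goes back to Robbins \cite{Robbins}.

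\section{Overview of the learning problem}\label{sec:overview}

\subsection{Problem formulation}
\begin{definition}
A bandit with independent arms consists of a horizon $n$, a finite label set $\mathsf Y$, a reward function $v:\mathsf Y\to[0,1]$, a family of label distributions $P_{Y|w}$, and independent parameters $W_j\sim P_j$ for arms $j=1,\ldots,K$. In round $t$, a strategy $\psi$ chooses an arm $j_t$ based on the past. It then observes a label $Y_t\sim P_{Y|W_{j_t}}$ and suffers the loss $1-v(Y_t)$.
\end{definition}
We write
\begin{align}
R(\psi)\deq\E\Big[\sum_{t=1}^n v(Y_t)\Big],\qquad J^*\deq n-\max_\psi R(\psi)
\end{align}
for the expected reward and the optimal loss. The maximum is attained by a deterministic strategy.

This is an instance of the online problem of \cite{XG} with $2n$ rounds. The observation space is $\{0,1,\ldots,K\}$ and the first observation is $0$. At observation $0$ the label is constant, the loss is zero, and the estimate $j$ leads to observation $j$. At observation $j\ge1$ the label is drawn from $P_{Y|W_j}$, the loss is $1-v(Y)$, and the next observation is $0$.

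\begin{lemma}\label{lm:member}
For Bernoulli arms with finitely supported rational priors, and for categorical arms with rational rewards and integer Dirichlet parameters, deciding whether $J^*$ is at most a given rational number is in PSPACE.
\end{lemma}
See Appendix~\ref{app:member} for the proof.

\subsection{An assignment problem}
All our reductions pass through the following problem.
\begin{definition}
An assignment problem has $n$ rounds, each independently open with probability $q$. It has finitely many items, each either single or unlimited, and at least one is unlimited. In an open round $t$ the player chooses an available item $j$ and gains $g_j(t)$. A single item can be chosen only once.
\end{definition}
Let $\mathsf U$ be the set of unlimited items. The optimal gain from round $t$ onward, when the single items in $S$ remain, satisfies $A_{n+1}=0$ and
\begin{align}\label{eq:assign}
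A_t(S)=(1-q)A_{t+1}(S)+q\max_{j\in S\cup\mathsf U}\big\{g_j(t)+A_{t+1}(S\setminus\{j\})\big\}.
\end{align}
The \emph{value} is $A_1$ evaluated at the set of all single items. We use three consequences of \eqref{eq:assign}.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The player may as well name an item $j_t$ before learning whether round $t$ is open. The expected gain is then $q\,\E\sum_t g_{j_t}(t)$.
\item Changing the gains in round $t$ by at most $e_t$ changes the value by at most $q\sum_te_t$. Adding $b_t$ to all gains in round $t$ adds $q\sum_tb_t$ to the value.
\item $A_t(S)$ is nondecreasing in $S$. Hence a single item is never needed in a round where an unlimited item gains at least as much.
\end{enumerate}

Fix a PSPACE-complete language and an input of length $s$. \emph{Polynomially bounded} means bounded by a fixed polynomial in $s$, and constants in $O(\cdot)$ are absolute. We say that a quantity \emph{decides the input with margin $\delta$} if there is a rational $a$, computable in time polynomial in $s$ and $n$, such that the quantity is at least $a+\delta$ on yes-inputs and at most $a-\delta$ on no-inputs. Let $\tau_t\deq(n-t)/n$ be the fraction of time left after round $t$.

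\begin{lemma}[Assignment with polynomial gains]\label{lm:assign}
From the input one can compute in polynomial time integers $n_0>H\ge1$, a list of items, and for each item a polynomial $f_j$ of degree at most $9$ with integer coefficients and $f_j(0)=0$. All these integers are polynomially bounded. For every $n\ge n_0$, the value of the assignment problem with
\begin{align}
q=H/n,\qquad g_j(t)=f_j(\tau_t)
\end{align}
decides the input with margin $10$, and the largest gain in round $1$ is attained by an unlimited item.
\end{lemma}
We prove this in Appendix~\ref{app:assign}. From now on $H$, $q$ and the $f_j$ are as in the lemma. Unless stated otherwise, our bandits have one arm for each single item and $n$ identical arms for each unlimited item. We use the same index for an arm and its item.

\section{Exact Bayesian online learning}\label{sec:exact}
In this section $\mathsf Y=\{0,1\}$, $v(y)=y$, and $W_j$ is the success probability of arm $j$. Put $p=1-q$, $\omega=1-n^{-2}$, and $w_k=\omega^k$ for $k=0,\ldots,9$. We use the priors
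\begin{align}\label{eq:prior}
P_j=\delta_p+\varepsilon\sum_{k=0}^9 r_{jk}(\delta_{w_k}-\delta_p),\qquad r_{j0}=D\ge1,\quad r_{jk}\ge0,
\end{align}
where $\delta_w$ is the point mass at $w$, and
\begin{align}
\Sigma\deq\sum_{j}\sum_{k=0}^9r_{jk},\qquad \varepsilon\deq\frac1{4n\Sigma^2}.
\end{align}
The atom at $w_0=1$ will dictate when the learner leaves an arm. The nine lighter atoms will dictate which arm it tries next.

\subsection{Assignment reformulation}

\subsubsection{First-order expression of the reward}
Let $N_j$ be the number of pulls of arm $j$. Let $\E_{j,w}$ denote expectation when $W_j=w$ and all other parameters equal $p$. Define
\begin{align}
G_0(\psi)\deq q\sum_j\E_{j,1}[N_j],\qquad
G_1(\psi)\deq\sum_j\sum_{k=1}^9r_{jk}(w_k-p)\,\E_{j,w_k}[N_j].
\end{align}
\begin{lemma}\label{lm:first}
Every strategy satisfies $\big|R(\psi)-np-\varepsilon\big(DG_0(\psi)+G_1(\psi)\big)\big|\le\varepsilon$.
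\end{lemma}
This is shown in Appendix~\ref{app:first}.

\subsubsection{Optimality of stay-switch strategies}
Call a deterministic strategy \emph{stay-switch} if it pulls the same arm again after every success and pulls an untried arm after every failure. Such strategies exist because there are at least $n$ arms.
\begin{lemma}\label{lm:stay}
Every stay-switch strategy has $G_0(\psi)=G_0^*\deq q\sum_{t=1}^n(1+(t-1)q)$. Every other deterministic strategy has $G_0(\psi)\le G_0^*-n^{-n-1}$.
\end{lemma}
The proof, in Appendix~\ref{app:stay}, uses a potential built from likelihood ratios.

\subsubsection{Conversion to assignment}
A stay-switch strategy makes a choice only in round $1$ and after a failure. These rounds play the role of the open rounds.
\begin{lemma}\label{lm:convert}
For a suitable polynomially bounded $n$, one can compute in polynomial time rationals $r_{jk}\ge0$, $k=1,\ldots,9$, such that the maximum of $G_1$ over stay-switch strategies decides the input with margin $9$.
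\end{lemma}
See Appendix~\ref{app:convert}.

\subsection{Complexity of the optimal loss}
Taking $D$ large combines the three lemmas, as carried out in Appendix~\ref{app:bern}.
\begin{theorem}\label{th:bern}
Given independent Bernoulli arms with finitely supported rational priors, a horizon $n$ in unary, and a rational $a$, deciding whether $J^*\le a$ is PSPACE-complete. This holds even when all priors are supported on a common set of eleven points.
\end{theorem}
The gap between the two answers in this reduction is exponentially small. The next section shows that the hardness does not depend on such precision.

\section{Approximate Bayesian online learning}\label{sec:approx}

\subsection{Random-walk reformulation}
Under a concentrated Dirichlet prior, the posterior mean of an arm behaves like a centered random walk. We therefore first study bandits whose arms are random walks.
\begin{definition}
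In a walk bandit, each arm $j$ has a known step distribution $\mu_j$ and an observed position $z_j$, initially $0$. In each of $n$ rounds the player pulls an arm $j$ and is paid $z_j/n$. The round is then declared open with probability $q$, in which case $z_j$ moves by an independent step drawn from $\mu_j$. The value is the maximum expected total payment.
\end{definition}

\subsubsection{Generating polynomial gains}
Suppose an arm jumps to height $k$ in round $t$, and then falls by one with probability $\theta/n$ on each pull. Pulling it while it is positive earns
\begin{align}\label{eq:phi}
\varphi_k(t)\deq\frac1n\sum_{i=0}^{n-t-1}\E\big[(k-B_i)^+\big],\qquad B_i\sim\mathrm{Bin}(i,\theta/n).
\end{align}
A constant number of jump heights suffices to produce the gains we need.
\begin{lemma}\label{lm:kernel}
One can compute polynomially bounded integers $1/\theta$, $n_1\ge n_0$, and $c_{jk}\ge1$ for $k=-1,\ldots,10$, with the following properties. Neither $C\deq\sum_kc_{jk}$ nor $\sum_kkc_{jk}$ depends on $j$. For every $n\ge n_1$, the value of the assignment problem with gains $\tilde g_j(t)\deq\sum_kc_{jk}\varphi_k(t)$ decides the input with margin $9$.
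\end{lemma}
We prove this in Appendix~\ref{app:kernel}.

\subsubsection{Hardness of centered walks}
We let a typical step move an arm slightly below zero, which uses up its item. Rare jumps to height $k$, with probabilities proportional to $c_{jk}$, supply the gains. A still rarer and very large jump, common to all arms, centers the steps.
\begin{lemma}\label{lm:walk}
One can compute a set $\Xi$ of fourteen rationals, mean-zero distributions $\mu_j$ on $\Xi$, and $\eta>0$, such that for every $n\ge n_1$ the value of the walk bandit decides the input with margin $7\eta$. All these numbers are independent of $n$, and they have polynomially bounded numerators and a polynomially bounded common denominator.
\end{lemma}
The construction is analyzed in Appendix~\ref{app:walk}.

\subsubsection{Conversion to Bayesian arms}
Let $M\deq\max_{\xi\in\Xi}|\xi|$ and $\sigma\deq\sum_{\xi\in\Xi}\xi$. For a distribution $w$ on $\Xi$, put $m(w)\deq M^{-1}\sum_\xi w(\xi)\xi\in[-1,1]$.
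\begin{lemma}\label{lm:urn}
Consider any walk bandit with mean-zero steps $\mu_j$ on $\Xi$, any opening probability $q\in(0,1]$, and value $U$. For $\nu\ge1$, let the $W_j$ be independent Dirichlet vectors with parameters $(1+\nu\mu_j(\xi))_{\xi\in\Xi}$. Suppose a pull of arm $j$ returns a signal that is a draw from $W_j$ with probability $q$ and is blank otherwise. Let $S^*$ be the maximum of $\E\big[\frac1n\sum_tm(W_{j_t})\big]$ over strategies that see only these signals. Then
\begin{align}
M\nu S^*=\sigma+U+O\big(M(qn+1)^3/\nu\big).
\end{align}
\end{lemma}
See Appendix~\ref{app:urn}.

\subsection{Limits of efficient approximation}

\subsubsection{Conjugate priors}
\begin{theorem}\label{th:dir}
There is a constant $c$ for which the following holds. Consider independent categorical arms on fourteen labels, whose Dirichlet priors have integer parameters in $[1,n^c]$ and whose rewards have denominators at most $n^c$. Given such a bandit and a rational $a$, it is PSPACE-hard to distinguish $J^*\le a-2n^{-c}$ from $J^*\ge a+2n^{-c}$.
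\end{theorem}
The proof is in Appendix~\ref{app:dir}. In particular, there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$. These priors are the posteriors obtained from uniform priors and a training set of polynomial size. In the offline setting of \cite{XG}, where no further labels are revealed, the optimal rule would simply pull the arm with the best posterior mean. All the difficulty comes from continuing to learn.

\subsubsection{The square-root threshold}
Lemma~\ref{lm:walk} holds for arbitrarily large $n$ with the same steps. This lets us stretch time and obtain a gap that grows with the horizon.
\begin{theorem}\label{th:sqrt}
Fix $\gamma>0$. Consider bandits with at most $n^\gamma$ independent arms, thirty labels, and losses in $\{0,1\}$, in which each $W_j$ is a Dirichlet vector on fourteen points with integer parameters and each label probability is a rational polynomial of degree at most two in $W_j$. Given such a bandit and a rational $a$, it is PSPACE-hard to distinguish
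\begin{align}
J^*\le a-2n^{1/2-\gamma}\qquad\text{from}\qquad J^*\ge a+2n^{1/2-\gamma}.
\end{align}
\end{theorem}
We prove this in Appendix~\ref{app:sqrt}. In the other direction, the MOSS algorithm \cite{AB} has expected regret $O(\sqrt{Kn})$ against the best arm, for all reward distributions on $[0,1]$. Its loss is therefore at most $J^*+O(n^{(1+\gamma)/2})$ on these instances, so the exponent $1/2$ cannot be increased.

\subsubsection{Computing and storing a strategy}
An algorithm might act well without ever computing $J^*$. One might also spend unlimited time on a given prior, for example by training a network, and then act quickly. Both possibilities are excluded, as shown in Appendix~\ref{app:act}.
\begin{corollary}\label{cor:act}
Call a strategy good if its loss exceeds $J^*$ by at most $0$, $n^{-c}$ or $n^{1/2-\gamma}$, for the classes of Theorems~\ref{th:bern}, \ref{th:dir} and~\ref{th:sqrt} respectively. For each of the three classes:
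\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if a randomized polynomial-time algorithm plays a good strategy on every instance, then $\mathrm{PSPACE}=\mathrm{BPP}$;
\item if every instance has a good strategy computed by a circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{enumerate}
\end{corollary}

\appendix

\section{Proof of Lemma~\ref{lm:member}}\label{app:member}
For a history $h$ of arms and labels, let $\pi(h)$ be the product over the arms of the marginal likelihoods of their label sequences. Set $F(h)=0$ for histories of length $n$, and otherwise
\begin{align}
F(h)=\max_j\sum_{y}\big(\pi(h,j,y)\,v(y)+F(h,j,y)\big).
\end{align}
This is the belief-state recursion multiplied by $\pi(h)$, so $J^*=n-F(\emptyset)$. Each $\pi(h)$ is computable in polynomial time, and all these numbers have a common denominator of polynomial length. The recursion has depth $n$, so a depth-first evaluation uses polynomial space.

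\section{Proof of Lemma~\ref{lm:assign}}\label{app:assign}

\paragraph{Step 1: a formula.}
A stochastic formula is a CNF formula whose variables are set in a given order. Each variable is either \emph{random}, and set by a fair coin, or \emph{existential}, and set by a player who sees the earlier values. Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ \cite{Shamir}; see also \cite{CFLS}. Encode the verifier's computation in CNF, with additional existential variables at the end. This gives a stochastic formula that can be satisfied with probability $1$ on yes-inputs, and with probability at most $1/2$ on no-inputs.

We may assume that each literal occurs in at most two clauses. To arrange this, replace the occurrences of each variable $x$ by new existential variables $x^1,\ldots,x^l$ placed at the end, and add the implications $x\to x^1\to\cdots\to x^l\to x$. Let the result have $d_{\rm e}$ existential variables, $d_{\rm r}$ random variables and $d_{\rm c}$ clauses.

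\paragraph{Step 2: a selling game.}
A player initially owns all literals. They are considered in the order $x_1,\bar x_1,x_2,\bar x_2,\ldots$. For the positive literal of a random variable, an offer of $4$ is made with probability $1/2$. For every other literal, an offer of $2$ is always made. The player may accept an offer and give up the literal. At the end, the player collects the weight of each \emph{target} that contains an unsold literal. The targets are the clauses, with weight $1$, and the pairs $\{x,\bar x\}$, with weight $2$.

Keeping a literal adds at most $4$ to the final payment, so it is optimal to accept every offer of $4$. If $x$ was kept, it is optimal to sell $\bar x$, which can then contribute at most two clauses. If $x$ was sold, it is optimal to keep $\bar x$, which secures the pair. So some optimal strategy keeps exactly one literal of each variable. Declaring that literal true identifies these strategies with the strategies for the formula.

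Sales and pairs contribute $4$ for each existential variable, and $5$ on average for each random variable. With $a_0=4d_{\rm e}+5d_{\rm r}+d_{\rm c}$, the game therefore has value $a_0$ on yes-inputs and at most $a_0-1/2$ on no-inputs.

\paragraph{Step 3: windows.}
Number the literals in order, followed by the targets, as $i=1,\ldots,T$. Let $\Lambda$ be a large integer. Define lengths $h_i$ and numbers $g_{ji}$, for literals $j$, as follows.
\begin{itemize}[leftmargin=*]
\item If $i$ is the positive literal of a random variable, then $h_i$ is a rational within $1/\Lambda$ of $\ln2$, and $g_{ii}=4$.
\item If $i$ is any other literal, then $h_i=\Lambda$ and $g_{ii}=2$.
\item If $i$ is a target of weight $w$, then $h_i=1/\Lambda$, and $g_{ji}=\Lambda w$ for every literal $j$ in it.
\end{itemize}
All other $g_{ji}$ are zero. For each literal $j$, at most four of them are positive.

Put $\alpha_i=1-i/(T+1)$. Window $i$ is the interval $(\alpha_i-h_i/H,\alpha_i]$, and a round belongs to it if $\tau_t$ does. Assume $H\ge2\Lambda(T+1)$ and $q=H/n\le\Lambda^{-2}$. Then the windows are disjoint and occur in order, and the number $n_i$ of rounds in window $i$ satisfies $|qn_i-h_i|\le q$.

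Consider the assignment problem in which literal $j$ is a single item that gains $g_{ji}$ in window $i$ and zero outside the windows. Its only unlimited item is a null item, with gain zero. We claim that its value is within $O(T^2/\Lambda)$ of the value of the selling game.

Suppose the literals in $S$ remain when the target windows begin. A target of weight $w$ yields nothing if it is disjoint from $S$. Otherwise it yields at most $\Lambda w\,qn_i\le w(1+1/\Lambda)$ in expectation. A greedy player obtains $\Lambda w$ from it whenever its window has an open round and no earlier target window has one. That event has probability at least $(1-O(T/\Lambda))/\Lambda$. So the value of the target windows is the total weight of the targets that meet $S$, up to $O(T^2/\Lambda)$.

In the window of literal $j$, no other item has a positive gain. Let $V$ be the value function at the end of this window. By (A3), the value at its start, for $S\ni j$, is
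\begin{align}
(1-\rho)V(S)+\rho\max\{V(S),\ g_{jj}+V(S\setminus\{j\})\},\qquad \rho=1-(1-q)^{n_j}.
\end{align}
This is the recursion of the selling game, except that $\rho$ differs from the probability of the offer by $O(1/\Lambda)$. The expression is $1$-Lipschitz in $V$ in the supremum norm, and $4$-Lipschitz in $\rho$. The claim follows by backward induction. Fix $\Lambda=O(T^2)$ so that the error is at most $1/20$.

\paragraph{Step 4: polynomials.}
For a literal $j$, let $I_j$ be the polynomial of least degree, hence of degree at most $3$, with $I_j(\alpha_i)=g_{ji}/\alpha_i$ whenever $g_{ji}>0$. Let $\Gamma_j$ be $(T+1)^8$ times the sum of the absolute values of its coefficients, and set
\begin{align}
\hat f_j(\tau)=\tau\Big(I_j(\tau)-\Gamma_j\prod_{i:\,g_{ji}>0}(\tau-\alpha_i)^2\Big).
\end{align}
The points $\alpha_i$ are at least $1/(T+1)$ apart, so $\hat f_j(\alpha_i)^+=g_{ji}$ for every $i$. The degree is at most $9$, and the coefficients are polynomially bounded and independent of $H$. Let $G\ge1$ be a polynomially bounded integer that bounds all $|\hat f_j|$ and $|\hat f_j'|$ on $[0,1]$.

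The complement of the windows in $[0,2]$ consists of $T+1$ intervals. For each of them, with endpoints $l<u$, add an unlimited item with gain polynomial
\begin{align}
2G\zeta^{-3}\,\tau(\tau-l)(u-\tau),
\end{align}
where $\zeta>0$ is chosen below. This gain is nonpositive on all windows, and it is at least $2G$ on $[l+\zeta,u-\zeta]$. Keep the null item as well.

Let $b(\tau)\ge0$ be the largest gain of an unlimited item, and subtract $b(\tau_t)$ from all gains in round $t$. By (A3) we may then replace the gains of the literals by their positive parts. In each window, the resulting gains are within $G\Lambda/H$ of those of Step 3. Outside the windows they vanish, except in at most $2(T+1)(\zeta n+1)$ rounds, where they are at most $G$. By (A2), the value differs from that of Step 3 by at most
\begin{align}
2TG\Lambda^2/H+2(T+1)G(\zeta H+q).
\end{align}
Choose $H$, then $1/\zeta$, then $n_0$, each polynomially bounded, so that for all $n\ge n_0$ this is at most $1/20$, the assumptions of Step 3 hold, and $\tau_1\ge\alpha_1+\zeta$. Before the subtraction, the value then decides the input with margin $3/20$, at the threshold $a_0-1/4+q\sum_tb(\tau_t)$.

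Finally, multiply all polynomials by $100H$ and round their coefficients to integers, to obtain the $f_j$. Rounding changes each gain by at most $9/2$, and hence the value by at most $9H/2$. The margin is at least $15H-9H/2\ge10$. Before rounding, an unlimited item beats every literal in round $1$ by at least $100HG>9$, so it still does afterwards.

\section{Proof of Lemma~\ref{lm:first}}\label{app:first}
Write $P_j=\delta_p+Q_j$. The total variation norms of the signed measures $Q_j$ sum to at most $2\varepsilon\Sigma\le1$. Expand the product prior $\bigotimes_j(\delta_p+Q_j)$. The terms with two or more factors $Q_j$ have total norm at most
\begin{align}
e^{2\varepsilon\Sigma}-1-2\varepsilon\Sigma\le4\varepsilon^2\Sigma^2 .
\end{align}
The reward lies in $[0,n]$, so these terms contribute at most $4n\varepsilon^2\Sigma^2=\varepsilon$ in absolute value.

The term with no factor $Q_j$ contributes $np$. If $W_j=w$ and all other parameters equal $p$, the expected reward is $np+(w-p)\E_{j,w}[N_j]$. Since $w_0-p=q$, the terms with exactly one factor $Q_j$ contribute $\varepsilon(DG_0+G_1)$.

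\section{Proof of Lemma~\ref{lm:stay}}\label{app:stay}
In this proof, $\E$ refers to the law under which all parameters equal $p$. Let $L_{j,t}=p^{-i}$ if arm $j$ has had $i$ successes and no failure before round $t$, and let $L_{j,t}=0$ if it has had a failure. This is the likelihood ratio of $W_j=1$ against $W_j=p$. Therefore
\begin{align}
G_0(\psi)=q\sum_{t=1}^n\E[L_{j_t,t}].
\end{align}
Let $\Phi_t=\sum_j(L_{j,t}-1)^+$, so that $\Phi_1=0$. Pulling an arm with ratio $0$ leaves $\Phi_t$ unchanged. Pulling an arm with ratio $L\ge1$ changes it in expectation by
\begin{align}
p\,(L/p-1)-(L-1)=q .
\end{align}
Since $L_{j_t,t}\le1+\Phi_t$, we obtain
\begin{align}\label{eq:pot}
\E[L_{j_t,t}]\le1+\E[\Phi_t]\le1+(t-1)q .
\end{align}
A stay-switch strategy always pulls an arm with ratio at least $1$, while every other arm has ratio at most $1$. So both inequalities are equalities.

For any other deterministic strategy, consider a history at which it first breaks the rule. This history has positive probability. If the strategy leaves an arm after a success, then $L_{j_t,t}\le1<1+\Phi_t$. If it pulls a tried arm after a failure, then $L_{j_t,t}=0$. In both cases the first inequality in \eqref{eq:pot} is strict, so $G_0(\psi)<G_0^*$.

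Both $p$ and $q$ are integer multiples of $1/n$. Hence, by its definition, $G_0$ is an integer multiple of $n^{-n-1}$ for every deterministic strategy. This gives the stated gap.

\section{Proof of Lemma~\ref{lm:convert}}\label{app:convert}
Suppose a stay-switch strategy first pulls arm $j$ in round $t$. If $W_j=w<1$, the expected number of pulls of that arm is $(1-w^{n-t+1})/(1-w)$. The law of the round of the first pull does not depend on $W_j$. Hence
\begin{align}
G_1(\psi)=\E\sum_{t\ \text{open}}F_{j_t}(t),\qquad
F_j(t)\deq\sum_{k=1}^9r_{jk}\frac{w_k-p}{1-w_k}\big(1-\omega^{k(n-t+1)}\big).
\end{align}
Here the labels are independent Bernoulli$(p)$ variables, round $1$ is open, and a later round is open if the preceding label is a failure. So the maximum of $G_1$ over stay-switch strategies is the value of the assignment problem with gains $F_j$, modified so that round $1$ is always open.

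With the gains $f_j(\tau_t)$, this modification adds the constant $(1-q)\max_jf_j(\tau_1)$ to the value, because an unlimited item is best in round $1$.

Put $u_t=n(1-\omega^{n-t+1})$. Then $u_t\in[0,1]$ and $|u_t-\tau_t|\le1/n$. Choose a polynomially bounded $n\ge\max\{n_0,10\}$ with $n\ge(H+1)\max_j\sup_{[0,1]}|f_j'|$. At most $H+1$ rounds are open on average, so replacing $f_j(\tau_t)$ by $f_j(u_t)$ changes the value by at most $1$.

The polynomial $x\mapsto f_j(n(1-x))$ has degree at most $9$ and vanishes at $x=1$. It is therefore a linear combination of $1-x,\ldots,1-x^9$. Also $w_k>p$, since $1-w_k\le9n^{-2}<q$. So we can compute rationals $r_{jk}$, possibly negative, with $F_j(t)=f_j(u_t)$ for all $t$.

Add one constant to all these $r_{jk}$ to make them nonnegative. This adds the same function of $t$ to every gain, and hence a computable constant to the value. The remaining margin is $9$.

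\section{Proof of Theorem~\ref{th:bern}}\label{app:bern}
Take $n$ and the $r_{jk}$ from Lemma~\ref{lm:convert}, and let $\Sigma_1=\sum_j\sum_{k=1}^9r_{jk}$. Every strategy has $|G_1|\le n\Sigma_1$. Set
\begin{align}
D=n^{n+1}(2n\Sigma_1+3).
\end{align}
By Lemma~\ref{lm:stay}, the quantity $DG_0+G_1$ is larger by at least $3$ for any stay-switch strategy than for any other deterministic strategy. By Lemma~\ref{lm:first}, every optimal deterministic strategy is therefore stay-switch, and its $G_1$ is within $2$ of the maximum $G_1^*$ over stay-switch strategies. Moreover,
\begin{align}
\big|\max_\psi R(\psi)-np-\varepsilon(DG_0^*+G_1^*)\big|\le\varepsilon .
\end{align}
So the optimal reward decides the input with margin $8\varepsilon$. The priors \eqref{eq:prior} are supported on $\{p,w_0,\ldots,w_9\}$, and all numbers have polynomial length. This proves hardness, and Lemma~\ref{lm:member} gives membership in PSPACE.

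\section{Proof of Lemma~\ref{lm:kernel}}\label{app:kernel}
For integers $k$ and $B$ we have $(k+1-B)^+-2(k-B)^++(k-1-B)^+=\I\{B=k\}$. Summing over the trial at which the $(k+1)$th success occurs gives, for $k\ge0$,
\begin{align}
(\varphi_{k+1}-2\varphi_k+\varphi_{k-1})(t)=\frac1n\sum_{i=0}^{n-t-1}\PP[B_i=k]=\theta^{-1}\,\PP[B_{n-t}>k].
\end{align}
Taking one more difference, we get for $k=1,\ldots,9$
\begin{align}
k!\,\theta^{1-k}\big(\varphi_{k-2}-3\varphi_{k-1}+3\varphi_k-\varphi_{k+1}\big)(t)
&=k!\,\theta^{-k}\,\PP[B_{n-t}=k]\nonumber\\
&=\tau_t^k+O(\theta+1/n).\label{eq:third}
\end{align}
The last step uses $k!\binom{n-t}{k}n^{-k}=\tau_t^k+O(1/n)$ and $(1-\theta/n)^i=1+O(\theta)$ for $0\le i\le n$.

In $f_j$, replace each monomial $\tau^k$ by the left side of \eqref{eq:third}. Choose polynomially bounded integers $1/\theta$ and $n_1$ so that, for all $n\ge n_1$, this changes every gain by at most $1/H$. By (A2) the value changes by at most $1$.

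The result is a combination of $\varphi_{-1},\ldots,\varphi_{10}$ with polynomially bounded integer coefficients. These coefficients have sum zero and first moment zero, because the pattern $(1,-3,3,-1)$ does. Add one integer to all of them to make them positive, and call the results $c_{jk}$. Their sums and first moments do not depend on $j$. By (A2), this last step only adds a computable constant to the value.

\section{Proof of Lemma~\ref{lm:walk}}\label{app:walk}

\paragraph{Step 1: uncentered steps.}
Let $\beta$ and $\eta$ be small, with $\beta\ge30\eta CH$. Define
\begin{align}
\mu^0=\frac\theta H\,\delta_{-1}+\Big(1-\frac\theta H\Big)\delta_{-\beta},\qquad
\mu_j'=(1-\eta C)\mu^0+\eta\sum_{k=-1}^{10}c_{jk}\delta_k .
\end{align}
Call a step \emph{ordinary} if it comes from the first component of $\mu_j'$, and \emph{special} otherwise. Under any strategy the expected number of special steps is $\eta CH$. Call an arm \emph{spent} once it has taken a step.

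Let $U'$ be the value of the walk bandit with steps $\mu_j'$. Let $\tilde A$ be the assignment value in Lemma~\ref{lm:kernel}, whose gains satisfy $0\le\tilde g_j(t)\le10C$. We show that
\begin{align}\label{eq:walk}
U'=\eta\tilde A+O(\eta\beta CH^2+\eta^2C^2H^2).
\end{align}

\emph{Upper bound.} Fix a strategy, and let $t^*$ be the round of the first special step, or $\infty$ if there is none. Until that step, spent arms have position at most $-\beta$ and all others have position $0$.

Suppose $t^*=t$, and the step has size $k$ and is taken by arm $j$. Let $N$ be the number of later special steps. Let $B_i'\sim\mathrm{Bin}(i,(1-\eta C)\theta/n)$ count the ordinary steps of size $-1$ in the next $i$ pulls of arm $j$. After these $i$ pulls, arm $j$ has position at most $k-B_i'+10N$. Every other arm has position at most $10N$. The expected payment after round $t$ is therefore at most
\begin{align}
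\frac1n\sum_{i=0}^{n-t-1}\E[(k-B_i')^+]+10\,\E[N]\le\varphi_k(t)+O(\eta CH).
\end{align}
Given the past, a special step of size $k$ occurs in round $t$ with probability $q\eta c_{j_tk}$. So the expected total payment is at most
\begin{align}\label{eq:upper}
\E\sum_{t=1}^n\I\{t^*\ge t\}\Big(q\eta\,\tilde g_{j_t}(t)-\frac\beta n\I\{j_t\text{ is spent}\}\Big)+O(\eta^2C^2H^2).
\end{align}
The summand is nonpositive for a spent arm, because $10q\eta C\le\beta/n$.

Now name item $j_t$ if $t\le t^*$ and arm $j_t$ is unspent, and name an unlimited item otherwise. This is a valid randomized assignment strategy. Since all gains are nonnegative, (A1) shows that the expectation in \eqref{eq:upper} is at most $\eta\tilde A$.

\emph{Lower bound.} Follow an optimal assignment strategy, always using an unspent arm, until some arm takes a positive step. Then pull that arm as long as its position is positive, and afterwards pull only unspent arms. There are enough of these, and every payment is nonnegative.

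Suppose the first special step occurs in round $t$ and has size $k\ge1$. Except with probability at most $\eta CH$, the later steps of this arm can be coupled to equal steps drawn from $\mu^0$. With such steps its position is nonincreasing. After $i$ pulls it is at least $k-B_i$ minus $\beta$ times the number of steps taken. The expected payment after round $t$ is thus at least $\varphi_k(t)-\beta H-10\eta CH$. This bound also holds for $k\le0$, where $\varphi_k=0$. The expected total payment is therefore at least
\begin{align}
\E\sum_{t=1}^n\I\{t^*\ge t\}\,q\eta\,\tilde g_{j_t}(t)-O(\eta\beta CH^2+\eta^2C^2H^2),
\end{align}
where $j_t$ is the item named by the assignment strategy. Since $\PP[t^*<t]\le\eta CH$, removing the indicators changes the sum by at most $10\eta^2C^2H^2$. Without them it equals $\eta\tilde A$. This proves \eqref{eq:walk}.

Choose polynomially bounded integers $1/\beta\ge2$ and then $1/\eta$ so that the error in \eqref{eq:walk} is at most $\eta$ and $\beta\ge30\eta CH$. Then $U'$ decides the input with margin $8\eta$.

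\paragraph{Step 2: centering.}
By Lemma~\ref{lm:kernel}, all $\mu_j'$ have the same mean $-y$, and $\beta/2\le y\le1$. For small $\chi>0$ put
\begin{align}
M=\frac{(1-\chi)y}{\chi},\qquad \mu_j=(1-\chi)\mu_j'+\chi\delta_M .
\end{align}
These distributions have mean zero. They are supported on $\Xi=\{-1,-\beta,0,1,\ldots,10,M\}$, where we take $\chi$ small enough that $M>10$.

Split each position into the contribution of the steps of size $M$ and the rest. Such a step occurs in each round with probability $q\chi$, whichever arm is pulled. So the expected payment from the first part is at most
\begin{align}
b\deq q\chi M\sum_{t=1}^n\frac{n-t}n .
\end{align}
Equality holds for every strategy that never leaves an arm after a step of size $M$.

Let $Z\sim\mathrm{Bin}(n,q)$ be the number of open rounds. The total payment from the second part is at most $10Z$ in absolute value. We can couple the bandits with steps $\mu_j$ and $\mu_j'$ until the first step of size $M$. For two strategies that agree until then, the second part of the payment in the new bandit differs in expectation from the payment in the old one by at most $20\chi\E[Z^2]=O(\chi H^2)$.

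Hence the new value is $U'+b+O(\chi H^2)$. Choose a polynomially bounded integer $1/\chi$ that makes the error at most $\eta$. The margin is then $7\eta$. The $c_{jk}$ are integers, and $\theta,\beta,\eta,\chi$ are reciprocals of integers chosen independently of $n$. This gives the claim about numerators and denominators.

\section{Proof of Lemma~\ref{lm:urn}}\label{app:urn}
Identify signals that are not blank with steps, so that the two models have the same strategies. Suppose arm $j$ has produced $i$ draws with sum $z_j$, of which $i_\xi$ equal $\xi$. Its next draw equals $\xi$ with probability
\begin{align}
\frac{1+\nu\mu_j(\xi)+i_\xi}{\nu+14+i}.
\end{align}
This distribution is within $(14+i)/\nu$ of $\mu_j$ in total variation. Since $\mu_j$ has mean zero, we also have
\begin{align}\label{eq:postmean}
M\nu\,\E[m(W_j)\mid\text{history}]=\frac\nu{\nu+14+i}\,(\sigma+z_j).
\end{align}
Fix a strategy and condition on the set of open rounds, of size $Z$. Then $|\sigma+z_j|\le M(Z+14)$. Replacing the fraction in \eqref{eq:postmean} by $1$ costs at most $M(Z+14)^2/\nu$. The laws of the histories in the two models are within $Z(Z+14)/\nu$ in total variation, so passing to the walk bandit costs at most $2M(Z+14)^3/\nu$.

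These bounds hold for all strategies, and $\E[(Z+14)^3]=O((qn+1)^3)$. Maximizing over strategies proves the lemma.

\section{Proof of Theorem~\ref{th:dir}}\label{app:dir}
Take $n=\max\{n_1,s\}$ in Lemma~\ref{lm:walk}. The value of a walk bandit depends only on how the positions evolve. It is therefore unchanged if we make every round open and use the steps $\bar\mu_j=(1-q)\delta_0+q\mu_j$.

Give arm $j$ the label set $\Xi$ and the Dirichlet parameters $1+\nu\bar\mu_j(\xi)$. Let $v(\xi)=\frac12+\frac{\xi}{2M}$. The optimal reward of this bandit is $\frac n2(1+S^*)$, where $S^*$ is as in Lemma~\ref{lm:urn} with opening probability $1$.

Choose a polynomially bounded integer $\nu$ such that all $\nu\bar\mu_j(\xi)$ are integers and the error $O(Mn^3/\nu)$ in that lemma is at most $\eta$. The optimal reward then decides the input with margin $3n\eta/(M\nu)$. This margin is inverse-polynomial in $s$, all parameters are polynomially bounded, and $n\ge s$. A sufficiently large constant $c$ gives the theorem.

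\section{Proof of Theorem~\ref{th:sqrt}}\label{app:sqrt}
Apply Lemma~\ref{lm:urn} to the walk bandit of Lemma~\ref{lm:walk}, with $q=H/n$. Because $qn=H$, a polynomially bounded $\nu$, independent of $n$, makes the Dirichlet parameters integers and the error at most $\eta$. Put $\Delta=\eta/(M\nu)$. For every $n\ge n_1$, the quantity $S^*$ decides the input with margin $6\Delta$.

\paragraph{Reducing the number of arms.}
Keep only $K_0=\lceil2H/\Delta\rceil$ copies of each unlimited arm, where we assume $n\ge K_0$. Copies that have returned only blanks all have the same posterior. A strategy can therefore be simulated by directing all their pulls to one representative, and relabeling when a signal arrives. This succeeds whenever fewer than $K_0$ rounds are open. The objective lies in $[-1,1]$, so by Markov's inequality $S^*$ decreases by at most $2H/K_0\le\Delta$. The number $K$ of arms is now polynomially bounded and independent of $n$.

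\paragraph{Adding observed rewards.}
Let $n$ be a perfect square and put $\kappa=\Delta/(3\sqrt n)$. Let each pull of arm $j$ also return a bit, conditionally independent of the signal, with mean $\frac12+\kappa\,m(W_j)$. This bit is the reward. A label is a pair of a signal and a bit. So there are thirty labels, and their probabilities have degree at most two in $W_j$. Every strategy satisfies
\begin{align}\label{eq:bits}
R(\psi)=\frac n2+\kappa n\,\E\Big[\frac1n\sum_{t=1}^nm(W_{j_t})\Big].
\end{align}

Compare the joint law of the parameters and the history with the law obtained by replacing the bits with fair coins. By the chain rule, the relative entropy between these laws is at most $4n\kappa^2$. By Pinsker's inequality, the expectation in \eqref{eq:bits} changes by at most $2\kappa\sqrt{2n}\le\Delta$. With fair coins, $\psi$ is just a randomized strategy that sees only the signals. So the maximum of this expectation is within $\Delta$ of $S^*$, and it decides the input with margin $4\Delta$.

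The optimal reward thus decides the input with margin $\frac43\Delta^2\sqrt n$. Choose the perfect square $n\ge\max\{n_1,K_0\}$ so that $n^\gamma\ge\max\{K,2\Delta^{-2}\}$. For fixed $\gamma$ this can be done with $n$ polynomially bounded, and the margin is then at least $2n^{1/2-\gamma}$.

\section{Proof of Corollary~\ref{cor:act}}\label{app:act}
For each class we give a randomized polynomial-time test that takes an efficiently computable strategy. With probability at least $2/3$, the test accepts any good strategy on a yes-input and rejects any strategy on a no-input. Applying the test to the algorithm gives (i). Applying it to a circuit supplied by a prover gives (ii).

For Theorems~\ref{th:dir} and~\ref{th:sqrt}, let $\delta$ be $n^{-c}$ or $n^{1/2-\gamma}$. On yes-inputs a good strategy has loss at most $a-\delta$, while on no-inputs every strategy has loss at least $a+2\delta$. Predictive probabilities are ratios of Dirichlet expectations of polynomials of degree at most $2n$ in fourteen variables, so they are computable in polynomial time. Polynomially many simulated runs therefore estimate the loss to within $\delta$.

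For Theorem~\ref{th:bern}, run the strategy on independent Bernoulli$(p)$ labels, and record the gains $f_{j_t}(u_t)$ in the open rounds, as in Appendix~\ref{app:convert}. If the strategy breaks the stay-switch rule, use an unlimited item from then on. This defines a valid strategy for an assignment problem whose value decides the input with margin $9$. By Appendix~\ref{app:bern}, an optimal bandit strategy attains that value to within $2$. The same holds for randomized optimal strategies, which are mixtures of deterministic optimal ones. The recorded gains are polynomially bounded, so polynomially many runs estimate their expected total to within $1$. This completes the test.

\end{document}
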